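# The Order of the ReLU NTK-MMD Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NTK-MMD statistic of Cheng and Xie is computed by one pass of stochastic gradient descent and is, to first order, a kernel statistic. We ask how much of the remainder is captured by kernel statistics of order $r$, meaning polynomials of degree $r$ in the $n$ training labels with arbitrary coefficients. Let $\tau$ be the step size times $\sqrt n$. With softplus activation, the relative error under the null hypothesis is $O(\tau^r)$. For a two-layer ReLU network, we prove that the smallest possible error has exact order $\tau^{1/2}r^{-1/4}+\tau$, for every $r$ up to a constant fraction of $n$. Higher-order corrections therefore stall at a floor. For inputs uniform on a sphere, we determine where the floor ends: the error at order $\beta n$ is asymptotically $\Gamma\tau(1-4\beta)_+$, with an explicit constant $\Gamma$.

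## 1 Introduction

Kernel Maximum Mean Discrepancy (MMD) [8] has a well-developed theory because it is a low-degree polynomial in the sample labels. Cheng and Xie [5] brought this theory to a trained network. One pass of stochastic gradient descent (SGD) on a linear loss produces their NTK-MMD statistic. At training time $t$, it is within $O(t)$ of the MMD with the Neural Tangent Kernel (NTK) [12]. Kernel approximation also underlies later guarantees for classification tests [13].

The bound in [5] requires a smooth activation, and the experiments there suggest that this matters. The fitted exponent of the error is $0.96$ for softplus and $0.62$ for ReLU. For smooth networks, the NTK can be improved by adding higher-order kernels [1, 11]. This raises the question studied here: *what order of kernel statistic is needed to describe the ReLU test?*

We measure order through the Fourier–Walsh expansion and use its standard link with noise sensitivity [3, 15]. Saunshi et al. [16] applied these tools to trained networks, identifying the residual of a linear data model with the Fourier weight above degree one and estimating it numerically. We determine this weight for a specific training algorithm, at all degrees up to a constant fraction of $n$.

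The proofs compare two runs of SGD. Such pairs have been analyzed for smooth losses in [7, 9]. For nonsmooth convex losses, Bassily et al. [2] construct unstable examples in a dimension that grows with the number of steps. Irreproducibility of ReLU training is reported empirically in [17]. Our starting point is that, under the null hypothesis, the linear loss makes each neuron a passive particle in a random velocity field that is independent across time. For ReLU this field is only $1/2$-Hölder in mean square. In the Kraichnan model of turbulence, arbitrarily close particles in such a field can separate in finite time, with distances described by Bessel processes [4, 14]. We take that idea from turbulence theory and prove the discrete estimates that SGD requires.

The results are as follows. (i) We find the best approximation error at each order $r\le cn$, up to constants, in fixed dimension and for general input densities. At $r=1$ the exact exponent of the NTK error is $1/2$, and no other kernel improves it. (ii) For spherical inputs, we find the limiting error at every linear order. It vanishes precisely from order $n/4$ onward. (iii) The kernel description of the statistic holds for $t=o(\sqrt n)$. At $t$ of order $\sqrt n$, one training label can reverse the decision of the test with non-vanishing probability.

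The width is fixed throughout, as in the theory of [5], and the output layer is frozen, as in its Gaussian experiments. Other limitations are discussed in the last section.

## 2 Method

### 2.1 Preliminary: one-pass NTK-MMD

Let $(x_k,y_k)_{k\le n}$ and $(\tilde x_i,\tilde y_i)_{i\le n}$ be independent training and test samples. Each label is a uniform sign. Its input is drawn from $p$ if the label is $+1$ and from $q$ otherwise. Unless stated otherwise, we work under $H_0:p=q$, so labels are independent of inputs.

The network is $f(x;\theta)=\sum_{j=1}^m a_j\sigma(w_j\cdot x)$, with $\theta=(w_1,\dots,w_m)$. One pass of SGD on the loss $-\frac2n\sum_k y_kf(x_k;\theta)$, with training time $t$, is

$$
w_{j,k}=w_{j,k-1}+\eta\,a_jy_k\,\sigma'(w_{j,k-1}\cdot x_k)\,x_k,\qquad \eta:=\frac{2t}{n},\qquad \tau:=\eta\sqrt n. \tag{1}
$$

Write $f_k=f(\cdot\,;\theta_k)$, and let $K_0$ be the NTK at $\theta_0$. The split statistic of [5, Section 3.2] and its kernel counterpart are

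$$
\hat T_{\rm net}=\frac{2}{nt}\sum_i\tilde y_i\,(f_n-f_0)(\tilde x_i),\qquad
\hat T_{\rm NTK}=\frac4{n^2}\sum_{i,k}\tilde y_iy_kK_0(\tilde x_i,x_k).
$$

The $L^2$ norm $\|n\hat T_{\rm NTK}\|_2$ does not depend on $n$ or $t$, so errors in $n\hat T_{\rm net}$ are relative errors.

**Assumption 2.1.** Let $d\ge3$.

(i) Either $x=(z,1)$, where $z\in\mathbb R^d$ has a bounded density with bounded support, or $x$ has a bounded density on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$.

(ii) The $a_j$ are nonzero, and the $w_{j,0}$ are nonzero and pairwise non-parallel.

(iii) The hyperplane $w_{1,0}^\perp$ meets an open subset of $\mathbb S^d$ on which the density of $\omega:=x/|x|$ is bounded below.

By (i), $\omega$ has a bounded density and $1\le|x|\le B$ for some $B$. Condition (iii) says that one neuron has its kink inside the data. Positive constants $c,C,\tau_0$, and those implicit in $\asymp$, depend only on $p$ and the initial network.

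### 2.2 Kernel statistics of order $r$

A *kernel statistic of order $r$* is a random variable

$$
P=\sum_{S\subset[n],\ |S|\le r}H_S\prod_{k\in S}y_k,
$$

where each $H_S$ is any square-integrable function of the training inputs and the test set. Order one includes the split MMD with any kernel, even one chosen using $t$ and all the inputs. Order $r$ includes all U- and V-statistics of order $r$ in the labelled training samples, with arbitrary position-dependent weights. Define

$$
\mathcal E_r:=\inf\big\{\|n\hat T_{\rm net}-P\|_2:\ P\text{ has order }r\big\}.
$$

Always $\mathcal E_n=0$. For a smooth activation, Taylor expansion gives the expected rapid decay. The proof is in Appendix A.

**Proposition 2.1 (Softplus).** *For softplus activation, $\tau\le1$ and $r\ge1$, we have $\mathcal E_r\le C_r\tau^r$. For $r=1$ the bound is attained by $n\hat T_{\rm NTK}$.*

## 3 Theoretical properties of ReLU NTK-MMD

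From now on $\sigma(u)=\max(u,0)$. All proofs are in Appendix B.

### 3.1 Approximation error at every order

**Theorem 3.1 (Error of order-$r$ statistics).** *Under Assumption 2.1, for all $0<\tau\le\tau_0$ and all integers $1\le r\le cn$,*

$$
\mathcal E_r\asymp\frac{\tau^{1/2}}{r^{1/4}}+\tau .
$$

*Moreover, $\|n\hat T_{\rm net}-n\hat T_{\rm NTK}\|_2\le C\tau^{1/2}$, which matches the lower bound at $r=1$.*

No fixed number of corrections improves the exponent $1/2$. Raising the order from $\tau^{-2}$ to $cn$ gains only a constant factor.

*Remark 3.1 (The observed exponent).* The slope $0.62$ in [5, Section 4.2] was measured on Gaussian data under an alternative, which the theorem does not cover. The theorem does show that an exponent below one is intrinsic to ReLU.

*Remark 3.2 (Batch size).* Batch size has no effect at first order [5, Remark 2.2], but it does affect the floor. With a single batch of size $n$, the weights are linear in the labels. The proof of the upper bound then gives $\mathcal E_r\le C\tau^{1/2}r^{-1/4}$, without the term $\tau$.

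### 3.2 The critical order $n/4$

**Theorem 3.2 (Error at linear order).** *Suppose Assumption 2.1 holds with $p$ uniform on $\mathbb S^d$. Let $n\to\infty$ and $t\to\infty$, with $t=o(\sqrt n)$. Then, for every $\beta\in(0,1]$,*

$$
\frac{\mathcal E_{\lfloor\beta n\rfloor}}{\tau}\longrightarrow\Gamma\,(1-4\beta)_+,\qquad
\Gamma:=\frac{\sqrt{d-1}}{\pi(d+1)}\Big(\sum_{j=1}^m\frac{a_j^6}{|w_{j,0}|^2}\Big)^{1/2}.
$$

Thus an error $o(\tau)$ requires order at least $(1/4-o(1))n$, and order $\lfloor n/4\rfloor$ suffices. For softplus, order two suffices. The fraction $1/4$ does not depend on the dimension, the width or the initialization.

*Remark 3.3 (Why one quarter).* The following heuristic guides the proofs. Two copies of a neuron at distance $\Delta$ disagree on a ReLU gate with probability of order $\Delta$. Each disagreement changes their difference by about $\eta$. The distance therefore reaches $\eta^2n=\tau^2$ and forgets its initial size. Half of the samples activate the neuron, and reversing any one of their labels has as large an effect as reversing that label together with several later ones. A random Boolean function of $n/2$ signs behaves in this way, and its typical degree is $n/4$.

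### 3.3 Training time and the test decision

On the null scale $1/n$, the $O(t)$ bound of [5] is informative only for $t=o(1/n)$. The actual range is much longer.

**Corollary 3.3 (Range of the kernel description).** *Suppose Assumption 2.1 holds.*

*(1) If $t=o(\sqrt n)$, then $n(\hat T_{\rm net}-\hat T_{\rm NTK})\to0$ in probability, under $H_0$ and under every contiguous sequence of alternatives.*

*(2) Fix $\tau\in(0,\tau_0]$ and a level $\alpha\in(0,1)$. Calibrate $\hat T_{\rm net}$ by the $(1-\alpha)$-quantile over permutations of the test labels. Under $H_0$, reversing the first training label changes the decision with probability bounded away from zero as $n\to\infty$.*

## 4 Discussion

The floor is a finite-width effect. With $a_j^2$ of order $1/m$ and unit initial weights, $\Gamma$ is of order $1/m$. Increasing the width reduces the high-order component, although its order stays the same.

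Several cases remain open. The proofs use independent labels, a frozen output layer and $d\ge3$. The last condition enters through an integrability bound in Lemma B.2. For general $p$, we expect the critical order to be $\frac n2\max_j\Pr[w_{j,0}\cdot x>0]$, but we prove only that it is of order $n$. Deeper networks and repeated passes over the data are also not covered.

## Appendix A. Proofs and additional analysis in Section 2

### A.1 Fourier weights

Expand a Hilbert-valued function of the training data as $F=\sum_S\hat F(S)\prod_{k\in S}y_k$, with coefficients depending on the inputs. Set

$$
W_l[F]=\sum_{|S|=l}\mathbb E\|\hat F(S)\|^2,\qquad N_\epsilon[F]=\sum_l\min(1,\epsilon l)\,W_l[F],
$$

and write $W_{>r}$ and $W_{\ge r}$ for tail sums. We regard $f_n$ as an element of $L^2(p)$. Since $n\hat T_{\rm net}=\frac4{\tau\sqrt n}\sum_i\tilde y_i(f_n-f_0)(\tilde x_i)$, orthogonality of the labels gives

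$$
\mathcal E_r^2=\frac{16}{\tau^2}W_{>r}[f_n],\qquad
\|n\hat T_{\rm net}-n\hat T_{\rm NTK}\|_2^2=\frac{16}{\tau^2}\mathbb E\|f_n-f^{\rm lin}\|^2, \tag{2}
$$

where $f^{\rm lin}=f_0+\eta\sum_ky_kK_0(\cdot,x_k)$.

A prime denotes a second run in which the labels in a set $J\subset[n]$ are reversed. The set $J$ is independent of the data. Then

$$
\mathbb E\|F-F'\|^2=2\sum_S\big(1-\mathbb E(-1)^{|S\cap J|}\big)\,\mathbb E\|\hat F(S)\|^2. \tag{3}
$$

By *$\epsilon$-noise* we mean that $J$ contains each index independently with probability $\epsilon/2$. For $J=\{i\}$ we write $F'=F^{(i)}$. Since $1-(1-\epsilon)^l\asymp\min(1,\epsilon l)$, equation (3) gives

$$
\mathbb E\|F-F'\|^2\asymp N_\epsilon[F]\ \text{ under $\epsilon$-noise},\qquad
N_{1/n}[F]=\frac1{4n}\sum_i\mathbb E\|F-F^{(i)}\|^2. \tag{4}
$$

### A.2 Proof of Proposition 2.1

For one neuron, regard

$$
w_k=w_0+an^{-1/2}\sum_{i\le k}y_ix_i\,\tau\sigma'(w_{i-1}\cdot x_i)
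$$

as a function of $\tau$. The $l$-th derivative of $\tau\sigma'(w_{i-1}\cdot x_i)$ is a bounded linear function of $\partial^l w_{i-1}$, plus a polynomial with bounded coefficients in the derivatives of orders $1,\dots,l-1$. Induction on $l$ and Burkholder's inequality give, for every $s\ge2$,

$$
\|\partial^lw_k\|_s^2\le C_{l,s}+\frac{C_{l,s}}n\sum_{i<k}\|\partial^lw_i\|_s^2.
$$

By Grönwall's inequality these norms are bounded uniformly in $k\le n$ and $\tau\le1$. The degree-$r$ Taylor polynomial of $f_n$ therefore has $L^2$ remainder $O(\tau^{r+1})$.

At $\tau=0$, the same recursion shows inductively that $\partial^lw_k$ has degree at most $l$ in the labels. So does $\partial^lf_n$. The degree-one Taylor polynomial is $f^{\rm lin}$. Now apply (2). ∎

## Appendix B. Proofs and additional theoretical results in Section 3

### B.1 Preliminary estimates

When treating one neuron, we drop the index $j$ and take $a_j=1$. This amounts to rescaling $\eta$ and possibly negating all labels. Define the gates and the difference of the two runs by

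$$
g(w,x)=\mathbf 1\{w\cdot x>0\},\quad g_k=g(w_{k-1},x_k),\quad g_k^0=g(w_0,x_k),\quad \Delta_k=w_k'-w_k.
$$

Define the linearized weights and the two linearization errors by

$$
\bar w_k=w_0+\eta\sum_{i\le k}y_ig_i^0x_i,\qquad e_k=w_k-\bar w_k,\qquad
\rho_w(x)=\sigma(w\cdot x)-g(w_0,x)\,w\cdot x .
$$

Put $\bar\Delta_k=\bar w_k'-\bar w_k$ and $\psi(\epsilon)=\tau\sqrt\epsilon+\tau^2$.

Both $w_k$ and $\bar w_k$ are martingales with steps at most $B\eta$. Hence, for every $s$,

$$
\big\|\max_k|w_k-w_0|\big\|_s+\big\|\max_k|\bar w_k-w_0|\big\|_s\le C_s\tau. \tag{5}
$$

Two gates differ with probability at most $C$ times the angle $\phi$ between their weights. Also $\phi\le\pi\min(1,|w-w'|/|w|)$. Distinguishing whether $|w|\ge|w_0|/2$ gives

$$
\Pr_x[g(w,x)\ne g(w',x)]\le C\phi\le C\big(|w-w'|+|w-w_0|^2\big). \tag{6}
$$

Finally, $\rho_w(x)$ is $B$-Lipschitz in $w$ and vanishes unless $g(w,x)\neq g(w_0,x)$. Thus

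$$
\|\rho_w-\rho_{w'}\|^2_{L^2(p)}\le C|w-w'|^2\min\big(1,|w-w_0|+|w'-w_0|\big). \tag{7}
$$

**Lemma B.1 (Upper bounds).** *For $\tau\le1$ and $k\le n$,*

$$
\|\Delta_k\|_2\le C\big(\eta\sqrt{\mathbb E|J|}+\tau^2\big),\qquad \mathbb E|e_k|^2\le C\tau^3.
$$

*Under $\epsilon$-noise, $\|\Delta_k\|_2$ and $\Pr[g_k\ne g_k']$ are at most $C\psi(\epsilon)$, and $\mathbb E|e_k-e_k'|^2\le C\tau^2\psi(\epsilon)$.*

*Proof.* The processes $\Delta$, $e$ and $e-e'$ are martingales with steps $O(\eta)$.

The process $\Delta$ moves only if $k\in J$ or $g_k\ne g_k'$. By (5) and (6), $M=\|\Delta_n\|_2$ satisfies

$$
M^2\le C\eta^2\mathbb E|J|+C\tau^2(M+\tau^2).
$$

This proves the bounds on $\Delta_k$, and (6) gives the bound on $\Pr[g_k\ne g_k']$.

The process $e$ moves only if $g_k\ne g_k^0$, which has probability $O(\tau)$. The process $e-e'$ moves only if $g_k\ne g_k'$, or if $k\in J$ and $g_k\ne g_k^0$. Under $\epsilon$-noise this has probability at most $C(\psi(\epsilon)+\epsilon\tau)\le C\psi(\epsilon)$. ∎

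For lower bounds we use the first neuron. By Assumption 2.1, there is an open cap $U\subset\mathbb S^d$, centered on $w_0^\perp$, on which the density of $\omega$ is bounded below and whose closure misses the other initial hyperplanes. Choose caps $U_\pm\subset U$ and a radius $r_0\le\frac12\min(1,|w_0|)$ so that the following hold whenever each neuron is within $r_0$ of its initial value:

- the gates of neurons $2,\dots,m$ are constant on $U$;
- $\pm w\cdot\omega>0$ on $U_\pm$;
- $w^\perp$ passes within half the radius of $U$ from its center.

Let $\mathcal B$ be the closed ball of radius $r_0$ about $w_0$. We measure separation by the exterior product $A=w\wedge w'$. Its norm is $|w||w'|\sin\phi$, which is comparable to $\phi$ on $\mathcal B$.

**Lemma B.2 (Gate geometry).** *Let $w,w'\in\mathcal B$ with $A\ne0$, and let $g,g'$ be their gates at a fresh input. Let $\omega_\perp$ be the component of $\omega$ orthogonal to both weights, and put $\mathcal D=\{g\ne g'\}$. Then*

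$$
\Pr[\mathcal D,\ |\omega_\perp|\ge c]\ge c|A|,\qquad
\mathbb E\frac{\mathbf 1_{\mathcal D}}{|\omega_\perp|}\le C|A|,\qquad
\Pr[g=g'=1,\ |\omega_\perp|\ge c]\ge c.
$$

*Proof.* Let $u_s$, $0\le s\le\phi$, be the unit-speed arc from $w/|w|$ to $w'/|w'|$. Up to a null set, $\mathcal D$ is the disjoint union of the great spheres $u_s^\perp\cap\mathbb S^d$. Surface measure on $\mathcal D$ is $|\omega\cdot\dot u_s|\,d\omega\,ds$.

Each great sphere meets $U$ in measure bounded below. The part where $|\omega\cdot\dot u_s|<c$ or $|\omega_\perp|<c$ has measure tending to zero with $c$. This proves the first bound.

On each great sphere, $|\omega_\perp|^{-1}$ is singular only at $\pm\dot u_s$, and it is integrable because $d-1\ge2$. This proves the second bound.

For the third, remove $\{|\omega_\perp|<c\}$ from $U_+$. ∎

### B.2 Proofs in Subsection 3.1

The floor comes from the next proposition, which is proved after the theorem.

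**Proposition B.1 (Effect of one label).** *For $\tau\le\tau_0$ and $1\le i\le k\le n$, the first neuron satisfies*

$$
\mathbb E|w_k\wedge w_k^{(i)}|\ge c\big(\eta+\eta^2(k-i)\big).
$$

**Proof of Theorem 3.1.**

*Upper bounds.* One neuron contributes $\rho_{w_n}(x)+g(w_0,x)\,e_n\cdot x$ to $f_n-f^{\rm lin}$. Equations (5) and (7), with $w'=w_0$, and Lemma B.1 give $\mathbb E\|f_n-f^{\rm lin}\|^2\le C\tau^3$.

Under $\epsilon$-noise, insert $\Delta_n=\bar\Delta_n+(e_n'-e_n)$ into (7). Since $\|\bar\Delta_n\|_2\le C\tau\sqrt\epsilon$, Hölder's inequality gives

$$
\mathbb E\|\rho_{w_n}-\rho_{w_n'}\|^2\le C\,\mathbb E|e_n-e_n'|^2+C\|\bar\Delta_n\|_2\|\bar\Delta_n\|_4\|w_n-w_0\|_4\le C\tau^2\psi(\epsilon).
$$

As $f^{\rm lin}$ has degree one, (4) yields

$$
W_{>r}[f_n]\le N_{1/r}[f_n-f^{\rm lin}]\le C\tau^2\psi(1/r).
$$

Both upper bounds now follow from (2).

*Sensitivity of a gate.* We may assume $n\ge8$. We claim that the first neuron satisfies

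$$
N_\epsilon[g_k]\asymp\psi(\epsilon)\qquad\text{for } k>n/2,\quad 1/n\le\epsilon\le1. \tag{8}
$$

The upper bound is in Lemma B.1. For the lower bound, let $A_k=w_k\wedge w_k'$. Apply Lemma B.2 when both weights lie in $\mathcal B$, and use (5) to control the complementary event. This gives

$$
\Pr[g_k\ne g_k']\ge c\,\mathbb E|A_{k-1}|-C\tau^3. \tag{9}
$$

Take $J=\{i\}$ with $i\le n/4$. For small $\tau_0$, Proposition B.1, (9) and (4) imply

$$
N_\epsilon[g_k]\ge N_{1/n}[g_k]\ge c\tau^2. \tag{10}
$$

Next use $\epsilon$-noise. At time $k-1$,

$$
A=w_0\wedge\bar\Delta+w_0\wedge(e'-e)+(w-w_0)\wedge\Delta.
$$

The first term, call it $Z$, is a sum of i.i.d. centered vectors of size $O(\eta)$ with second moments $\asymp\eta^2\epsilon$. Hence $\mathbb E|Z|^2\asymp\tau^2\epsilon$. Since $n\epsilon\ge1$, also $\mathbb E|Z|^4\le C\tau^4\epsilon^2$. Hölder's inequality gives $\mathbb E|Z|\ge c\tau\sqrt\epsilon$.

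By Lemma B.1, the other two terms have expected norm at most $C\tau\sqrt{\psi(\epsilon)}$. Young's inequality and (9) give

$$
N_\epsilon[g_k]\ge c\tau\sqrt\epsilon-C\tau^2.
$$

A suitable convex combination of this bound and (10) proves (8).

*From sensitivity to degree.* For $0<\lambda<1$, the definition of $N$ gives $N_{\lambda/r}\le W_{\ge r}+\lambda N_{1/r}$. If $r\le\lambda n$, then (8) yields

$$
W_{\ge r}[g_k]\ge(c\sqrt\lambda-C\lambda)\,\psi(1/r).
$$

Fix $\lambda$ so that the coefficient is positive.

In $w_n=w_0+\eta\sum_ky_kg_kx_k$, every monomial of the $k$-th summand has largest index $k$. The summands therefore have disjoint Fourier supports. Since $|x_k|\ge1$,

$$
W_{>r}[w_n]\ge\eta^2\sum_{k>n/2}W_{\ge r}[g_k]\ge c\tau^2\psi(1/r). \tag{11}
$$

*From the weight to the network.* Suppose all neurons are within $r_0$ of their initial values. Then $f(x;\theta)=v_\pm\cdot x$ for $\omega\in U_\pm$, with $v_+-v_-=a_1w_1$. Each $v_\pm$ is recovered by least squares:

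$$
v_\pm=\big(\mathbb E[xx^\top\mathbf 1_{U_\pm}]\big)^{-1}\mathbb E[xf(x;\theta)\mathbf 1_{U_\pm}].
$$

So there is a fixed bounded linear map $\Lambda:L^2(p)\to\mathbb R^{d+1}$ with $\Lambda f(\cdot\,;\theta)=w_1$ for all such $\theta$.

For arbitrary $\theta$, it follows that $|\Lambda f(\cdot\,;\theta)-w_1|\le C|\theta-\theta_0|^3$. By (5),

$$
W_{>r}[w_n]^{1/2}\le\|\Lambda\|\,W_{>r}[f_n]^{1/2}+C\tau^3.
$$

The left side is at least $c\tau^2$, so the last term can be absorbed for small $\tau_0$. Equations (11) and (2) give $\mathcal E_r^2\ge c\psi(1/r)$. ∎

The difficulty in Proposition B.1 is that gate disagreements become rare when $|A|\ll\eta$. The two runs could in principle stay in that region. The following lemma controls the time spent there.

**Lemma B.3 (Uniform drift).** *There are constants $L,c_0,c>0$ with the following property. Define*

$$
s=L(\eta|w'-w|)^{2/3},\qquad h=(s^2+|A|^2)^{-1/2},\qquad V=|A|-c_0\eta^2h.
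$$

*Let $\eta\le1$ and $w,w'\in\mathcal B$, with $A\ne0$. After one step with a common label, $A^+\ne0$ almost surely and $\mathbb EV^+\ge V+c\eta^2$.*

*Proof.* Both increments are parallel to $x$. Hence, for arbitrary $w,w'$,

$$
A^+=A+y\zeta,\qquad \zeta=\eta\,x\wedge v,\qquad v=gw'-g'w. \tag{12}
$$

In particular, $A$ is a martingale along steps with common labels. The component $\zeta_\perp$ of $\zeta$ orthogonal to $A$ has norm $\eta|v||x||\omega_\perp|$. If $g=g'=0$, nothing moves. Otherwise $\zeta_\perp\ne0$ almost surely. Thus $A^+\ne0$.

Put $\kappa=|A|/(\eta+|A|)$. By convexity,

$$
\tfrac12\big(|A+\zeta|+|A-\zeta|\big)\ge\big(|A|^2+|\zeta_\perp|^2\big)^{1/2}.
$$

On $\mathcal D$ we have $|v|\asymp1$, so Lemma B.2 gives

$$
\mathbb E|A^+|-|A|\ge c\eta^2\kappa. \tag{13}
$$

It remains to prove

$$
\mathbb Eh^+-h\le C\kappa-c, \tag{14}
$$

since (13) and (14) imply the lemma for small $c_0$.

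On $\mathcal D$,

$$
|A^+|\ge\max\big(c\eta|\omega_\perp|,\ |A|-C\eta\big)\ge c'(\eta+|A|)|\omega_\perp|.
$$

Using $h^+\le1/|A^+|$ and Lemma B.2, we obtain

$$
\mathbb E[(h^+-h)\mathbf 1_{\mathcal D}]\le C\kappa-c_1|A|h, \tag{15}
$$

with constants independent of $L$.

On $\{g=g'=1\}$, the difference $\Delta=w'-w$ does not change, so neither does $s$. Here $\zeta=\eta\,x\wedge\Delta$. For $L\ge4B$ we have $|\zeta|\le s/4$, because $\eta|\Delta|\le1$.

The largest eigenvalue of the Hessian of $A\mapsto(s^2+|A|^2)^{-1/2}$ is

$$
(2|A|^2-s^2)(s^2+|A|^2)^{-5/2}.
$$

It is at most $2s^{-3}$ everywhere, and at most $-s^{-3}/4$ for $|A|\le s/2$. Average over $y$ and use $s^3=L^3\eta^2|\Delta|^2$. The contribution of $\{g=g'=1\}$ to $\mathbb Eh^+-h$ is then always at most $B^2/L^3$. When $|A|\le s/4$, it is at most $-c/L^3$, by the third bound of Lemma B.2.

Together with (15), this proves (14) for $|A|\le s/4$. For $|A|>s/4$ we have $|A|h>1/5$, and (14) follows on choosing $L$ so that $B^2/L^3\le c_1/10$. ∎

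**Proof of Proposition B.1.** At the reversed label, $|A_i|=2\eta g_i|w_{i-1}\wedge x_i|$. Let

$$
\mathcal G=\{w_i,w_i'\in\mathcal B,\ |A_i|\ge c\eta\},
$$

and let $\xi$ be the first time from $i$ onward at which either run is outside $\mathcal B$. For small $\tau_0$, Lemma B.2 and (5) give $\Pr[\mathcal G,\ \xi>n]\ge c$.

On $\mathcal G$ we have $V_i\ge-C\eta$. Since $|A_k|$ is a submartingale after time $i$, Lemma B.3 gives

$$
\mathbb E|A_k|\ge\mathbb E[|A_{k\wedge\xi}|\mathbf 1_{\mathcal G}]\ge\mathbb E[V_{k\wedge\xi}\mathbf 1_{\mathcal G}]\ge c\eta^2(k-i)-C\eta.
$$

Also $\mathbb E|A_k|\ge\mathbb E|A_i|\ge c\eta$. A convex combination of the two bounds proves the claim. ∎

### B.3 Proofs in Subsection 3.2

Here $p$ is uniform, $\tau\to0$, and $\eta/\tau^2=1/(2t)\to0$. Lemmas B.2 and B.3 apply to every neuron. Fix an integer $b\ge1$; constants may now depend on $b$.

For one neuron and a set $J$ with $|J|\le b$, let $I$ be the first index in $J$ at which the gate is on, with $I=\infty$ if there is none. The runs coincide before $I$. Let $\phi_k$ be the angle between them.

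**Proposition B.2 (Limit of the angle).** *Consider deterministic sequences of sets $J$ with $|J|\le b$, indices $i\in J$, and times $k\le n$ with $(k-i)/n\to u>0$. Conditionally on $I=i$,*

$$
\frac{2\pi(d+1)|w_0|^2}{a^2\tau^2}\,\phi_k\ \Longrightarrow\ u\,\chi^2_{d-1},
$$

*and the means converge.*

**Proof of Theorem 3.2.** Reverse successively the labels at $b$ independent uniform indices. By (3),

$$
\mathbb E\|f_n-f_n'\|^2=2\sum_l\big(1-(1-2l/n)^b\big)W_l[f_n]. \tag{16}
$$

We compute the left side and then use the method of moments.

*One neuron.* Until the runs separate, each index of $J$ has its gate on with conditional probability $1/2$. Hence $\Pr[I\le un]\to1-(1-u/2)^b$ for $u\in[0,1]$.

Outside $J$, the martingale $\Delta$ takes a step of length $\eta|a|$ with conditional probability $\phi_{k-1}/\pi$, and otherwise stays fixed. Therefore

$$
\mathbb E|\Delta_n|^2=\frac{\eta^2a^2}{\pi}\sum_{k<n}\mathbb E\phi_k+O(\eta^2).
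$$

By (6) and Lemma B.1, $\|\phi_k\|_2\le C\tau^2$ uniformly in $J$. Proposition B.2 and bounded convergence give

$$
\frac{\mathbb E|\Delta_n|^2}{\tau^4}\to\frac{(d-1)a^4}{2\pi^2(d+1)|w_0|^2}\,M_b,\qquad
M_b:=\int_0^1(1-u)\big(1-(1-u/2)^b\big)\,du. \tag{17}
$$

The predictable quadratic variation of $\Delta$ has $L^2$ norm $O(\tau^4)$, and its steps are $O(\eta)$. The Burkholder–Rosenthal inequality thus gives $\|\Delta_n\|_4=O(\tau^2)$.

*The network.* By this fourth-moment bound, (5) and (7),

$$
f_n'(x)-f_n(x)=\sum_ja_j\,g(w_{j,0},x)\,\Delta_{j,n}\cdot x
$$

up to an error of mean square $O(\tau^5)$.

Cross terms between two neurons $j\ne j'$ are negligible. Outside $J$, both differences move only if $|w_j\cdot x|\le|\Delta_j|$ and $|w_{j'}\cdot x|\le|\Delta_{j'}|$. For $\theta$ near $\theta_0$, these two projections have a uniformly bounded joint density, because $d\ge3$ and the initial weights are non-parallel. With (5), a simultaneous move has probability $O(\tau^4)$. Orthogonality of martingale increments gives

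$$
\mathbb E[\Delta_{j,n}\Delta_{j',n}^\top]=O(\eta^2+\tau^6)=o(\tau^4).
$$

For the diagonal terms, $\mathbb E[g(w_0,x)xx^\top]$ is the identity matrix divided by $2(d+1)$. Thus (17) gives

$$
\tau^{-4}\,\mathbb E\|f_n-f_n'\|^2\to\Gamma^2M_b/4. \tag{18}
$$

*Moments.* Define a measure on $[0,1]$ by $\mu_n=16\tau^{-4}\sum_lW_l[f_n]\,\delta_{l/n}$. Let $\mu$ be the image of $2\Gamma^2(1-u)\,du$ on $[0,1]$ under $u\mapsto u/4$. Equations (16) and (18) say that, for every $b\ge1$,

$$
\int\big(1-(1-2s)^b\big)\,\mu_n(ds)\to\int\big(1-(1-2s)^b\big)\,\mu(ds).
$$

The functions $(1-(1-2s)^b)/s$ span all polynomials. Hence the finite measures $s\,\mu_n(ds)$ converge weakly to $s\,\mu(ds)$, which has no atoms. For $\beta>0$, equation (2) now gives

$$
\mathcal E^2_{\lfloor\beta n\rfloor}/\tau^2=\mu_n((\beta,1])\to\mu((\beta,1])=\Gamma^2(1-4\beta)_+^2.\qquad∎
$$

**Proof of Proposition B.2.** By homogeneity, take $a=|w_0|=1$. The event $\{I=i\}$ is determined at time $i$ and has probability at least $2^{-b}$. Conditioning on it changes our moment bounds only by constants.

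Let $\xi$ be the first time at which $|w-w_0|>\tau^{1/2}$ or $|\Delta|>\tau^{3/2}$. By (5), Lemma B.1 and Doob's inequality, $\Pr[\xi\le n]\to0$. Before $\xi$, both weights lie in $\mathcal B$ and $\phi=(1+o(1))|A|$. Set

$$
R=2\pi(d+1)|A|/\tau^2.
$$

Its steps before $\xi$ are $O(\eta/\tau^2)=o(1)$.

*Leaving zero.* Since $h_i\le1/(2\eta|w_{i-1}\wedge x_i|)$, we have $\mathbb E[h_i\mathbf 1_{\xi>i}]\le C/\eta$.

At a later reversed label, (12) holds with $v=gw'+g'w$. Either nothing moves or $|v|\asymp1$. Hence $\mathbb Eh^+\le h+C/\eta$ and $\mathbb EV^+\ge V-C\eta$ at each of these at most $b$ steps.

For $\delta>0$, let $\xi_\delta$ be the first time from $i$ onward at which $R\ge\delta$. Lemma B.3 and optional stopping give

$$
c\eta^2\,\mathbb E(\xi_\delta\wedge\xi\wedge n-i)_+\le C\delta\tau^2+C\eta.
$$

Thus, for $\sqrt\delta<u$,

$$
\limsup_n\Pr[\xi_\delta-i>\sqrt\delta\,n]\le C\sqrt\delta. \tag{19}
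$$

*Away from zero.* Consider a common-label step before $\xi$, with $R$ in a fixed compact subset of $(0,\infty)$. Let $\zeta_\parallel$ be the component of $\zeta$ along $A$. By (12),

$$
|A^+|-|A|=y\zeta_\parallel+\frac{|\zeta_\perp|^2}{2|A|}+O\Big(\frac{|\zeta|^3}{|A|^2}\Big).
$$

Outside $\mathcal D$, we have $|\zeta|^2\le\eta^2\tau^3$. This contributes $o(\eta^2)$ to the mean and $o(\eta^2\tau^2)$ to the second moment.

The event $\mathcal D$ has probability $\phi/\pi$. It is independent of $\omega_\perp$, by rotation invariance in the plane of $w,w'$. On $\mathcal D$ we have $|v|=1+o(1)$ and $|x\cdot v|\le|\Delta|$, so

$$
|\zeta|^2=(1+o(1))\eta^2,\qquad|\zeta_\perp|^2=(1+o(1))\eta^2|\omega_\perp|^2.
$$

Since $\mathbb E|\omega_\perp|^2=(d-1)/(d+1)$, we obtain, uniformly on the compact set,

$$
\mathbb E[R^+-R]=\frac{d-1+o(1)}n,\qquad\mathbb E(R^+-R)^2=\frac{4R+o(1)}n.
$$

The reversed labels contribute $o(1)$ in total.

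We use the diffusion approximation theorem [6, Theorem 7.4.1]. It gives weak convergence to a diffusion with a well-posed martingale problem when the initial values converge and, up to exit from each compact set, the jumps vanish and the accumulated conditional means and variances approach those prescribed by the diffusion. Apply it in the coordinate $\log R$. The process started at $\xi_\delta$, with time divided by $n$, converges to the solution of

$$
dR=(d-1)\,ds+2\sqrt R\,dW_s,\qquad R_0=\delta,
$$

where $W$ is a Brownian motion. This is a squared Bessel process of dimension $d-1\ge2$. It neither reaches zero nor explodes, which justifies the localization.

This process is the squared norm of a Brownian motion in $\mathbb R^{d-1}$ started at distance $\sqrt\delta$ from the origin. Letting $\delta\to0$ and using (19) gives $R_k\Rightarrow u\chi^2_{d-1}$. The means converge because $\phi_k/\tau^2$ is bounded in $L^2$. ∎

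### B.4 Proof of Corollary 3.3

Part (1) follows from the last bound of Theorem 3.1 and the definition of contiguity.

For part (2), take $J=\{1\}$. Let $Z=|A_n|$ on the event that all neurons of both runs end within $r_0$ of their initial values, and let $Z=0$ otherwise. For small $\tau_0$ and large $n$, Proposition B.1, Lemma B.1 and (5) give $\mathbb EZ\ge c\tau^2$ and $\mathbb EZ^2\le C\tau^4$. By the Paley–Zygmund inequality,

$$
\Pr[Z\ge c\tau^2]\ge c_2,
$$

with $c_2$ independent of $\tau$.

Next, $(w_0\wedge\bar w_n)/\tau$ converges to a Gaussian vector with nonzero covariance, and $\|e_n/\tau\|_2\le C\sqrt\tau$. Choosing $c'$ and then $\tau_0$ small gives $\Pr[|w_0\wedge w_n|<c'\tau]\le c_2/4$ for large $n$. The same holds for $w_n'$.

Thus, with probability at least $c_2/2$, the pair $(\theta_n,\theta_n')$ lies in a compact set $\mathcal K$ that does not depend on $n$. On $\mathcal K$, all neurons are within $r_0$ of their initial values, and $w_0,w,w'$ are pairwise non-parallel.

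For a pair in $\mathcal K$, put $G=f(\cdot\,;\theta)-f_0$ and $G'=f(\cdot\,;\theta')-f_0$. Over $U$, the function $G$ has a kink along $w^\perp$ that $G'$ lacks, and $G'$ has a kink along $w'^\perp$ that $G$ lacks. Hence no nontrivial linear combination of $G$ and $G'$ is constant. Their covariance matrix under $p$ is nonsingular, uniformly on $\mathcal K$ by compactness.

Condition on the training data. For bounded scores with variance bounded below, the standardized permutation distribution is asymptotically standard normal [10]. Therefore, with probability tending to one, the first test rejects exactly when

$$
\frac1{\sqrt n}\sum_i\tilde y_i\,\frac{G(\tilde x_i)-\mathbb E_pG}{\operatorname{sd}_p(G)}>z_{1-\alpha},
$$

where $z_{1-\alpha}$ is the standard normal quantile. The same holds for $G'$. Uniformly on $\mathcal K$, these two sums are asymptotically bivariate normal with correlation bounded away from $1$. They fall on opposite sides of $z_{1-\alpha}$ with probability bounded below. ∎
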